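# Optimal Parallel Binary Differential Privacy via Convex Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure $\varepsilon$-differentially private (DP) mechanisms that answer one binary query on each of $k$ disjoint groups of individuals. Privacy is required on all inputs. Accuracy is measured in the worst case over inputs in which every group lies in one of two sets of datasets that have opposite true values and are at distance $d$. We show that an explicit law $\nu$, depending only on $\varepsilon$ and $d$, determines how far independent runs of an optimal binary mechanism can be improved. For every finitely supported mean-preserving contraction $\mu$ of $\nu$, we construct an $\varepsilon$-DP mechanism whose errors on these inputs are independent given a common rate drawn from $\mu$. Each answer keeps the optimal worst-case error. A matching lower bound shows that this family is optimal, up to an additive $O(1/\sqrt k)$, for every nondecreasing Lipschitz loss of the fraction of wrong answers. One member also minimizes the worst-case probability of an error among $m$ given answers, for all $m$ at once, up to a factor $1+(m-1)/k$.

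## I. Introduction

Differential privacy [1] limits the effect that one individual can have on a published answer. For a single binary query, its cost in accuracy is well understood. Torkamani, Ebrahimi, Sadeghi, D'Oliveira, and Médard [2], building on [3], view a mechanism as a randomized coloring of the graph of datasets. They characterize the mechanisms that are maximal in the order induced by reasonable utilities.

A binary query is often asked of many disjoint groups, as when the winner of a vote is published for every district. Running an optimal mechanism independently on each group costs no additional privacy [4]. Since no single answer can then be improved, one might expect that the vector of answers cannot be improved either.

When the groups are away from the boundary between the true values, this expectation fails. Take $\varepsilon=\log 2$ and districts of odd size that are won by at least $13$ votes. The optimal worst-case error for one district is $1/192$, so independent runs get about one district in $192$ wrong in the worst case. We give a mechanism with the same $\varepsilon$ and the same worst-case error per district whose error rate is $1/1473$ with probability about $95.9\%$. This probability is the best possible as the number of districts grows.

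Our main result determines all such trade-offs for large $k$. The undominated laws of the error rate are the mean-preserving contractions of one explicit law, which we call the *error spectrum*.

### A. Main Contributions

All results concern pure DP. Accuracy is measured on *admissible* inputs, in which every group lies in one of two prescribed sets at distance $d$.

- In Theorem 1, we realize every finitely supported contraction of the error spectrum by an $\varepsilon$-DP mechanism, given in Algorithm 1.
- In Theorem 2, we show that every $\varepsilon$-DP mechanism is dominated by such a contraction, up to $1/\sqrt k$. Corollaries 1 and 2 give the asymptotically optimal risk for nondecreasing Lipschitz losses and for tail probabilities.
- In Theorem 3, we show that one mechanism is optimal for sets of $m$ answers, for all $m$ simultaneously, up to a factor $1+(m-1)/k$. For fixed $\varepsilon$, it errs on such a set with probability $O(\sqrt m\,\beta)$, where $\beta$ is the optimal error of one answer.

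The closest lower bounds come from privacy auditing. Steinke, Nasr, and Jagielski [5] show that the number of uniformly random input bits recovered from an $\varepsilon$-DP output is dominated by a binomial variable. This is our case $d=1$, where independent runs cannot be improved. Mahloujifar, Melis, and Chaudhuri [6] derive constraints on that number under a general privacy curve. Our lower bounds use their idea of conditioning on the number of errors among the other answers.

The main new step is the construction. Privacy must also hold on all datasets between the admissible ones, and the pairwise extension criterion of [2] fails for non-binary outputs (Example 2). The general extension theorem of [7] doubles $\varepsilon$, which would be enough by itself to roughly square the error. Rainbow DP [8], [9] extends the graph approach to ranked outputs, but it takes the distributions on the boundary as given. Improvements on the union bound for numerical queries on a common dataset appear in [10], [11]. The square root in Theorem 3 resembles the one in Raz's counterexample to strong parallel repetition [12].

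### B. Paper Organization

Section II states the problem, the results, and the algorithm, and Section III proves the results. Section IV explains the role of admissible inputs. Section V describes what remains open.

## II. Main Results

### A. Parallel Binary Queries

Let $\mathcal G(V,E)$ be a connected graph whose vertices are datasets and whose edges join neighbors. Let $T:V\to\{-1,+1\}$ be the true function. An input for $k$ groups is a tuple $\mathbf u\in V^k$. Two inputs are neighbors if they are neighbors in one coordinate and equal in the others. Throughout, $\varepsilon>0$ and $a=e^{-\varepsilon}$.

**Definition 1** (Differential Privacy [1]). A mechanism $\mathcal M$ with finitely many outputs is $\varepsilon$-DP if $\Pr[\mathcal M(\mathbf u)=o]\le e^\varepsilon\Pr[\mathcal M(\mathbf u')=o]$ for all neighbors $\mathbf u,\mathbf u'$ and all outputs $o$.

Fix nonempty sets $A_+\subseteq T^{-1}(+1)$ and $A_-\subseteq T^{-1}(-1)$. Let $d=\operatorname{dist}(A_+,A_-)$ and $t=d/2$, and choose $u_+\in A_+$ and $u_-\in A_-$ at distance $d$. An input is *admissible* if all its coordinates lie in $A_+\cup A_-$. For majority with an odd number of voters and odd $d$, one can take $A_\pm$ to be the elections won by at least $d$ votes.

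For a mechanism $\mathcal M:V^k\to\{-1,+1\}^k$, let $F$ denote the fraction of indices $i$ with $\mathcal M_i(\mathbf u)\ne T(u_i)$. The following definition adapts the reasonable utilities of [2] to this setting.

**Definition 2** (Reasonable Loss). A *reasonable loss* is a nondecreasing function $\varphi:[0,1]\to\mathbb R$. The *risk* $\mathcal R_\varphi(\mathcal M)$ is the supremum of $\mathbb E\varphi(F)$ over admissible inputs. An $\varepsilon$-DP mechanism is *optimal* if no $\varepsilon$-DP mechanism has risk at most as large for every reasonable loss and smaller for some.

### B. The Error Spectrum

Let $X=\{-t,-t+1,\dots,t\}$. Let $\Gamma$ be an integer variable with $\Pr[\Gamma=n]=\frac{1-a}{1+a}a^{|n|}$, so that

$$\Pr[\Gamma\ge n]=\Pr[\Gamma\le -n]=\frac{a^n}{1+a}\qquad(n\ge0).\tag{1}$$

For $x\in X$, let $S_x$ be $x+\Gamma$ clamped to $[-t,t]$. This is the truncated geometric mechanism [13]. We split its output into a *level* $\ell=|S_x|$ and a sign $y$, using a fair sign at level $0$. The pair $(\ell,y)$ has probability $c_\ell\,a^{|y\ell-x|}$, where $c_t=\frac1{1+a}$, $c_\ell=\frac{1-a}{1+a}$ for $0<\ell<t$, and $c_0=\frac{1-a}{2(1+a)}$.

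At $x=t$, level $\ell$ has probability $\nu_\ell$, and given this level the sign is negative with probability $p_\ell$, where

$$\nu_\ell=c_\ell\,(a^{t-\ell}+a^{t+\ell}),\qquad p_\ell=\frac{a^{2\ell}}{1+a^{2\ell}}.$$

**Definition 3** (Error Spectrum). The *error spectrum* $\nu$ is the law that puts mass $\nu_\ell$ on $p_\ell$ for each level $\ell$. We denote its mean by $\beta$.

By (1), $\beta=a^t/2$ when $d$ is even, and $\beta=e^{-r\varepsilon}/(1+e^\varepsilon)$ when $d=2r+1$. The second expression is the error of the balanced mechanism of [2, Corollary 2] at distance $r$ from the boundary. In both cases $\beta$ is the smallest worst-case error of a single answer (see Lemma 3).

It is convenient to arrange the levels along the unit interval. Let $\ell(\omega)$ be a nonincreasing step function on $[0,1]$ that takes each value $\ell$ on an interval of length $\nu_\ell$, and put $p(\omega)=p_{\ell(\omega)}$. Then $p$ is nondecreasing, and $p(\omega)$ has law $\nu$ when $\omega$ is uniform.

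**Definition 4** (Contraction). A finitely supported law $\mu$ on $[0,1]$ is a *contraction* of $\nu$ if it has mean $\beta$ and

$$\int\min(q,\tau)\,d\mu(q)\ \ge\ \int\min(q,\tau)\,d\nu(q)\qquad\text{for all }\tau\ge0.\tag{2}$$

We write $\mathcal C$ for the set of contractions.

These are the finitely supported laws below $\nu$ in the convex order. They include $\nu$ itself and the point mass at $\beta$.

### C. Characterizing Optimal Error Laws

**Theorem 1.** *For every $\mu\in\mathcal C$ and every $k\ge1$, there is an $\varepsilon$-DP mechanism $\mathcal M_\mu:V^k\to\{-1,+1\}^k$ whose errors on every admissible input are distributed as follows. A rate $Q$ is drawn from $\mu$, and given $Q$ the answers are wrong independently with probability $Q$. In particular, each answer is wrong with probability $\beta$. The mechanism $\mathcal M_\mu$ is optimal, and it remains $\varepsilon$-DP if it also publishes its rate.*

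**Theorem 2.** *Let $k\ge2$, and run any $\varepsilon$-DP mechanism $\mathcal M:V^k\to\{-1,+1\}^k$ on a uniformly random input from $\{u_+,u_-\}^k$. Then $F$ can be coupled with a variable $Q$ whose law is in $\mathcal C$ so that*

$$\mathbb E\,(Q-F)_+\le 1/\sqrt k.$$

Together, the theorems reduce the design of a mechanism with $2^k$ outputs to the choice of a law on $[0,1]$.

**Corollary 1.** *Let $k\ge2$, and let $\varphi$ be a reasonable loss with Lipschitz constant $C$. Then*

$$\Big|\inf_{\mathcal M\ \varepsilon\text{-DP}}\mathcal R_\varphi(\mathcal M)-\inf_{\mu\in\mathcal C}\int\varphi\,d\mu\Big|\le\frac C{\sqrt k}.$$

*The second infimum is attained at $\nu$ if $\varphi$ is concave. If $\varphi$ is convex, it is attained at the point mass at $\beta$, which corresponds to independent runs.*

Optimization over contractions is a linear program that has been studied in Bayesian persuasion [14]. For tail probabilities, the solution is explicit.

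**Corollary 2.** *Let $s(\tau)=\max\{s\in[0,1]:\int_0^s p(\omega)\,d\omega\le\tau s\}$. For every $\tau\in[0,1]$ other than $p_t$,*

$$\lim_{k\to\infty}\ \sup_{\mathcal M\ \varepsilon\text{-DP}}\ \inf_{\mathbf u\text{ admissible}}\Pr[F\le\tau]=s(\tau).$$

**Example 1.** Let $\varepsilon=\log2$ and $d=13$, so that $\beta=1/192$. By (1), $\Pr[S_t\ge7/2]=23/24$ and $\Pr[S_t\le-7/2]=1/1536$. The levels $\ell\ge7/2$ therefore have total mass $1473/1536$ and mean error $1/1473$. Hence $s(1/1473)=1473/1536\approx0.959$. Under independent runs, the worst-case probability of $F\le1/1473$ tends to zero exponentially in $k$.

The additive term in Corollary 1 is too coarse for rare events. The next result gives a multiplicative guarantee. Put

$$\gamma_m=\int\big(1-(1-q)^m\big)\,d\nu(q).$$

**Theorem 3.** *Let $1\le m\le k$. Under $\mathcal M_\nu$, on every admissible input, every set of $m$ answers contains an error with probability exactly $\gamma_m$. For every $\varepsilon$-DP mechanism, there are an admissible input and a set of $m$ answers for which this probability is at least*

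$$\frac{\gamma_m}{1+(m-1)/k}.$$

*Moreover, $\gamma_1=\beta$, and $\gamma_m\le\sqrt{m-1}\;e^{-\varepsilon d/2}\le2\cosh(\varepsilon/2)\sqrt{m-1}\;\beta$ for $m\ge2$.*

For independent runs, the corresponding probability is $1-(1-\beta)^m$, which is close to $m\beta$ when $m\beta$ is small.

### D. Extending from the Admissible Inputs

Theorem 1 prescribes a mechanism on the admissible inputs and asserts that it extends to $V^k$. For binary outputs, it suffices to check the constraints that the prescribed inputs impose on each other along shortest paths [2, Lemma 1]. This check is not sufficient here.

**Example 2.** Let $\mathcal G$ be the path on $\{-1,0,1\}$, with $A_\pm=\{\pm1\}$, $k=2$, and $\varepsilon=\log2$. At a corner $\mathbf u\in\{\pm1\}^2$, output $(s_1,s_2)$ as follows. The pair $(|s_1|,|s_2|)$ is $(1,1)$, $(0,1)$, or $(1,0)$ with probabilities $\frac23,\frac16,\frac16$. Each nonzero $s_i$ independently equals $u_i$ with probability $\frac45$.

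Each $s_i$ has the law of $S_{u_i}$, and the other output can be generated from $|s_i|$ without looking at $u_i$. So the mechanism extends privately along each side of the square, and all pairwise constraints hold. However, the center is at distance $2$ from every corner. Each output can therefore have at most four times its smallest corner probability there. The total mass at the center is at most

$$4\Big(4\cdot\tfrac16\cdot\tfrac15+4\cdot\tfrac23\cdot\tfrac1{25}\Big)=\tfrac{24}{25}<1,$$

so no $\varepsilon$-DP extension exists.

We now describe the extension that proves Theorem 1. For $x\in X$, $\omega\in[0,1]$, and $y=\pm1$, define

$$f(\omega,y\mid x)=\frac{a^{|y\ell(\omega)-x|}}{a^{t-\ell(\omega)}+a^{t+\ell(\omega)}},\qquad \lambda(\omega\mid x)=\sum_{y=\pm1}f(\omega,y\mid x).\tag{3}$$

Integrating $f$ over the interval of level $\ell$ gives $c_\ell a^{|y\ell-x|}$. Thus $f(\cdot\mid x)$ is a probability density under which $y\ell(\omega)$ has the law of $S_x$.

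**Definition 5** (Ramp). A *ramp* is a function $h:[0,1]\to[0,1]$ with positive integral that, for some $b$, is nondecreasing on $[0,b]$ and zero on $(b,1]$.

**Proposition 1.** *Let $\mu\in\mathcal C$ put mass $\pi_\theta>0$ on $q_\theta$ for $\theta=1,\dots,n$. Then there are ramps $h_1,\dots,h_n$ such that $\sum_\theta h_\theta=1$, $\int h_\theta=\pi_\theta$, and $\int h_\theta\,p=\pi_\theta q_\theta$.*

Without the shape requirement, this is the classical coupling theorem for the convex order [15]. Other structured couplings are studied in [16]. The ramp shape is what makes the following algorithm private.

> **Algorithm 1: The mechanism $\mathcal M_\mu$**
>
> **Input:** $\mathbf u\in V^k$ and the ramps of Proposition 1.
>
> 1. For each $i$, set $x_i=t-\min\{d,\operatorname{dist}(u_i,A_+)\}$.
> 2. Independently draw $W_0$ uniformly from $[0,1]$, and $W_1,\dots,W_k\in[0,1]$ with $\Pr[W_i\le w]=\frac1w\int_0^w\lambda(\omega\mid x_i)\,d\omega$ for $0<w\le1$.
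> 3. Set $\Omega=\max(W_0,\dots,W_k)$, and draw $\Theta$ with $\Pr[\Theta=\theta\mid\Omega]=h_\theta(\Omega)$.
> 4. Given $\Theta$, draw $Y_1,\dots,Y_k$ independently, with $\Pr[Y_i=y]$ proportional to $\int h_\Theta(\omega)f(\omega,y\mid x_i)\,d\omega$.
>
> **Output:** the answers $Y_1,\dots,Y_k$ and, if desired, the rate $q_\Theta$.

Lemma 1 shows that Step 2 is well defined. The maximum in Step 3 is a shock model in the sense of Marshall and Olkin [17]. A group in $A_+\cup A_-$ has $W_i=0$, while a group nearer the boundary may raise $\Omega$ for all groups. As in propose-test-release [18], nearness to the boundary thus controls how much is revealed.

## III. Proofs

### A. Intermediate Lemmas

**Lemma 1.** *For every $x\in X$,*

$$\lambda(\omega\mid x)=a^{-t}(a^x+a^{-x})\min\{p(\omega),p_{|x|}\}.$$

*Consequently, Step 2 defines a law on $[0,1]$, and $W_i=0$ when $|x_i|=t$. Also, for every level $\ell$,*

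$$\int\min(q,p_\ell)\,d\nu(q)=(1-p_\ell)\,a^{t+\ell}.\tag{4}$$

*Proof.* If $\ell(\omega)\ge|x|$, then (3) gives $\lambda=a^{-t}(a^x+a^{-x})\,p(\omega)$. If $\ell(\omega)\le|x|$, it gives $\lambda=a^{|x|-t}=a^{-t}(a^x+a^{-x})\,p_{|x|}$. This proves the formula.

Hence $\lambda(\cdot\mid x)$ is a nondecreasing probability density. Its running average is continuous and nondecreasing on $(0,1]$ and equals $1$ at $w=1$. It is therefore a distribution function, with an atom at $0$. When $|x|=t$, we have $\lambda\equiv1$, so this atom has mass $1$. Integrating the formula at $x=\ell$ gives (4). ∎

The next lemma contains the privacy analysis. For a weight $g\ge0$ on $[0,1]$, write $Z_g(x)=\int g(\omega)\lambda(\omega\mid x)\,d\omega$.

**Lemma 2.** *Let $h$ be a ramp, let $w\in[0,1]$, and put $H(\omega)=h(\max\{\omega,w\})$. Define*

$$m_y(x)=\frac{Z_H(x)}{Z_h(x)}\int h(\omega)f(\omega,y\mid x)\,d\omega.$$

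*Then $a\,m_y(x)\le m_y(x+1)\le m_y(x)/a$ whenever $x,x+1\in X$ and $y=\pm1$.*

*Proof.* Let $b$ be as in Definition 5. If $w>b$, then $H\equiv0$ and the claim is trivial, so assume $w\le b$. Then $H=\max\{h,h(w)\}$ on $[0,b]$, and $H=0$ elsewhere. Since $m_y(x)=m_{-y}(-x)$, we may also assume $x\ge-1/2$.

Let $\mathcal E$ be the event $y\ell(\omega)\ge x+1$, which implies $y=+1$. When $x$ is replaced by $x+1$, the density $f$ is multiplied by $1/a$ on $\mathcal E$ and by $a$ off $\mathcal E$. For a weight $g$, let $\alpha_g$ be the probability of $\mathcal E$ under the law with density proportional to $g(\omega)f(\omega,y\mid x)$. Let $\kappa$ be the probability of $y=+1$ under this law for $g=h$.

Put $\psi(\alpha)=a+(1/a-a)\alpha$, which increases from $a$ to $1/a$ on $[0,1]$. Then $Z_g(x+1)=\psi(\alpha_g)Z_g(x)$, and

$$\frac{m_{-1}(x+1)}{m_{-1}(x)}=a\,\frac{\psi(\alpha_H)}{\psi(\alpha_h)},\qquad \frac{m_{+1}(x+1)}{m_{+1}(x)}=\psi\Big(\frac{\alpha_h}\kappa\Big)\frac{\psi(\alpha_H)}{\psi(\alpha_h)}.\tag{5}$$

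We claim that

$$\alpha_h\le\alpha_H\le\alpha_{\mathbf 1_{[0,b]}}\le\kappa.\tag{6}$$

Given $\omega$, the event $\mathcal E$ has probability $1/(1+a^{2x})$ if $\ell(\omega)\ge x+1$, and $0$ otherwise. This is nonincreasing in $\omega$. By Chebyshev's association inequality, multiplying a weight supported on $[0,b]$ by a nonnegative function that is nondecreasing there cannot increase $\alpha$. The function $H$ is nondecreasing on $[0,b]$, which gives the second inequality in (6). Either $h(w)=0$ and $h=H$, or $h=H\cdot\min\{1,h/h(w)\}$. This gives the first.

For the third inequality, let $j=\ell(b)$, the lowest level on $[0,b]$.

**Case 1** ($j\ge x+1$): On $[0,b]$, the event $\mathcal E$ coincides with $y=+1$. Hence $\alpha_{\mathbf 1_{[0,b]}}=\kappa=1/(1+a^{2x})$.

**Case 2** ($j\le x$): Given a level $\ell\ge j$, the sign is positive with probability $1/(1+a^{2\min(\ell,x)})$. Thus $\kappa\ge1/(1+a^{2j})$. The interval $[0,b]$ contains every $\omega$ of level at least $j+1$. Since $j+1\le x+1\le t$, equation (1) gives

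$$\alpha_{\mathbf 1_{[0,b]}}\le\frac{\Pr[S_x\ge x+1]}{\Pr[|S_x|\ge j+1]}=\frac{a}{1+a-a^{x-j}(1-a^{2j+1})}\le\frac1{1+a^{2j}},$$

where the last step uses $a^{x-j}\le1$. This proves (6).

Because $\alpha_h\le\alpha_H$, both ratios in (5) are at least $a$. The first is at most $a\cdot a^{-2}=1/a$. For the second, note that for $\alpha,\alpha'\in[0,1]$,

$$\psi(1)\psi(\alpha\alpha')-\psi(\alpha)\psi(\alpha')=(1-a^2)(1-\alpha)(1-\alpha')\ge0.$$

Therefore $\psi(\alpha_h/\kappa)\,\psi(\alpha_H)\le\psi(\alpha_h/\kappa)\,\psi(\kappa)\le\psi(\alpha_h)/a$, as required. ∎

The last lemma limits how well any side information can predict whether an answer is wrong.

**Lemma 3.** *Let $\mathcal N$ be an $\varepsilon$-DP mechanism on $V$ with finitely many outputs, and let $\sigma$ be a uniform sign. Let $J$ and $Y\in\{\pm1\}$ be functions of $\mathcal N(u_\sigma)$, and put $R=\Pr[Y\ne\sigma\mid J]$. Then*

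$$\mathbb E\varphi(R)\ge\int\varphi\,d\nu$$

*for every continuous, concave, nondecreasing $\varphi$ on $[0,1]$. In particular, $\Pr[Y\ne\sigma]\ge\beta$.*

*Proof.* Up to an additive constant, such a $\varphi$ is a uniform limit of nonnegative combinations of the functions $\min(\cdot,\tau)$. It suffices to treat these. As a function of $\tau\ge0$, the quantity $\mathbb E\min(R,\tau)$ is concave and nondecreasing, and it vanishes at $0$. The corresponding integral against $\nu$ vanishes at $0$, is piecewise linear with breakpoints $p_\ell$, and is constant after the last breakpoint. So we may assume $\tau=p_\ell$.

Let $P_\pm$ be the law of $\mathcal N(u_\pm)$. Since $R$ and $Y$ are functions of the output,

$$\begin{aligned}\mathbb E\min(R,\tau)&=\Pr[Y\ne\sigma,\ R<\tau]+\tau\Pr[R\ge\tau]\\&\ge\tfrac12\sum_o\min\{P_+(o),\,P_-(o),\,\tau P_+(o)+\tau P_-(o)\}\\&\ge\tfrac12\sum_o\Big(\min\{(1-\tau)P_+(o),\tau P_-(o)\}+\min\{\tau P_+(o),(1-\tau)P_-(o)\}\Big).\end{aligned}$$

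On a shortest path from $u_+$ to $u_-$, take the dataset at distance $t+\ell$ from $u_+$, and let $P$ be its output law. Privacy gives $P_+\ge a^{t+\ell}P$ and $P_-\ge a^{t-\ell}P$. Since $\tau=(1-\tau)a^{2\ell}$, the first minimum is at least $(1-\tau)a^{t+\ell}P(o)$. It therefore sums to at least $(1-\tau)a^{t+\ell}$, and by symmetry so does the second. Equation (4) completes the proof. ∎

### B. Proof of Proposition 1

We prove a more general statement by induction on the number of atoms. Let $g:[0,1]\to[0,1]$ be nondecreasing. Let $\mu$ be a nonzero, finitely supported positive measure with mass $\int g$ and first moment $\int gp$, such that

$$\int(\tau-q)_+\,d\mu(q)\le\int g\,(\tau-p)_+\qquad\text{for all }\tau.\tag{7}$$

We show that $g$ is a sum of ramps with the masses and first moments of the atoms of $\mu$. For $g\equiv1$, condition (7) is equivalent to (2), so the proposition follows.

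If $\mu$ has one atom, take $h=g$. Otherwise, let $q_1$ be its smallest atom, with mass $\pi_1$. The continuous function $s\mapsto\int_0^s g\,(p-q_1)$ vanishes at $0$ and is positive at $1$. Let $b<1$ be its largest zero, and let $p^*$ be the value of the step function $p$ immediately to the right of $b$. Then $p^*>q_1$. Also $p\le p^*$ on $[0,b]$ and $p\ge p^*$ on $(b,1]$.

Put $M=\int_0^b g$. At $\tau=p^*$, condition (7) gives

$$\pi_1(p^*-q_1)\le\int(p^*-q)_+\,d\mu(q)\le\int_0^b g\,(p^*-p)=M(p^*-q_1).\tag{8}$$

Thus $\pi_1\le M$. The function $h_1=(\pi_1/M)\,g\,\mathbf 1_{[0,b]}$ is a ramp with $\int h_1=\pi_1$ and $\int h_1p=\pi_1q_1$.

The remainder $g'=g-h_1$ is nonnegative and nondecreasing. Let $\mu'$ be $\mu$ with the atom $q_1$ removed. Its mass and first moment match those of $g'$, so it remains to check (7) for $\mu'$ and $g'$.

- If $\tau\le q_1$, the left side is zero.
- If $\tau\ge p^*$, both sides have decreased by $\pi_1(\tau-q_1)$.
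- If $q_1\le\tau\le p^*$, we use that the left side is convex in $\tau$ and vanishes at $q_1$. By (8), it is at most $(M-\pi_1)(p^*-q_1)$ at $p^*$. Hence it is at most
$$(M-\pi_1)(\tau-q_1)=\int_0^b g'\,(\tau-p)\le\int g'\,(\tau-p)_+.$$

The induction hypothesis now applies to $g'$ and $\mu'$. ∎

### C. Proof of Theorem 1

**Privacy.** Consider neighboring inputs that differ in coordinate $i$. The position $x_i$ changes by at most $1$, and the other positions are unchanged. Let $w$ be the maximum of the $W_j$ with $j\notin\{0,i\}$, taking $w=0$ if $k=1$. Its law does not depend on $x_i$, and we condition on it.

By Step 2, the variable $\max(W_0,W_i)$ has density $\lambda(\cdot\mid x_i)$. Therefore $\Pr[\Theta=\theta,\,Y_i=y\mid w]$ equals the quantity $m_y(x_i)$ of Lemma 2 for $h=h_\theta$. It changes by a factor of at most $e^\varepsilon$. Given $\Theta$, the other answers are drawn independently from laws that do not involve $x_i$. Averaging over $w$ shows that $(\Theta,Y_1,\dots,Y_k)$ is $\varepsilon$-DP.

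**Errors.** On an admissible input, $x_i=t\,T(u_i)$ for all $i$. By Lemma 1, $\Omega=W_0$ is uniform, so $\Pr[\Theta=\theta]=\pi_\theta$. By (3), $f(\omega,-T(u_i)\mid x_i)=p(\omega)$. Given $\Theta=\theta$, the answers are thus wrong independently with probability $\int h_\theta p\big/\int h_\theta=q_\theta$.

**Optimality.** Let $F_\mu$ be the error fraction of $\mathcal M_\mu$ on an admissible input. Suppose that an $\varepsilon$-DP mechanism $\mathcal M'$ has risk at most that of $\mathcal M_\mu$ for every reasonable loss. Let $F'$ be its error fraction on a uniform input from $\{u_+,u_-\}^k$. Then

$$\mathbb E\varphi(F')\le\mathcal R_\varphi(\mathcal M')\le\mathcal R_\varphi(\mathcal M_\mu)=\mathbb E\varphi(F_\mu)$$

for all nondecreasing $\varphi$, so $F'$ is stochastically at most $F_\mu$. Lemma 3, applied to each coordinate, gives $\mathbb EF'\ge\beta=\mathbb EF_\mu$. The two variables therefore have the same law, and all the inequalities above are equalities. ∎

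### D. Proof of Theorem 2

Write the input as $(u_{\sigma_1},\dots,u_{\sigma_k})$. Independently of the input and the mechanism, choose a uniform set $B$ of $\lfloor k/2\rfloor$ indices and a uniform index $i\notin B$. Let $F_B$ and $F_{B^c}$ be the fractions of wrong answers inside and outside $B$.

Define a mechanism $\mathcal N$ on $V$ as follows. It draws $B$, $i$, and $(\sigma_j)_{j\ne i}$, places its own input in coordinate $i$, and runs $\mathcal M$. It publishes these choices together with the output of $\mathcal M$. This mechanism is $\varepsilon$-DP, and $F_B$ is a function of its output. Apply Lemma 3 with $J=F_B$ and with $Y$ the $i$-th answer. It shows that the law of

$$R=\mathbb E[F_{B^c}\mid F_B]$$

satisfies (2) and has mean at least $\beta$.

Choose $c$ so that $Q=\min(R,c)$ has mean $\beta$. For $\tau\le c$, we have $\min(Q,\tau)=\min(R,\tau)$. For $\tau\ge c$, we have $\mathbb E\min(Q,\tau)=\beta$. In both cases (2) holds, so the law of $Q$ is in $\mathcal C$.

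It remains to compare $R$ with $F$. Put $D=F_{B^c}-F_B$, $\bar D=\mathbb E[D\mid F_B]$, and $\rho=1-|B|/k\ge1/2$. Then $F=F_B+\rho D$ and $R=F_B+\bar D$, so

$$R-F=(1-\rho)\bar D-\rho\,(D-\bar D).$$

The two terms are orthogonal, and $1-\rho\le\rho$. Hence

$$\mathbb E(R-F)^2\le\rho^2\,\mathbb ED^2=\mathbb E(F-F_B)^2\le\frac1{4|B|}\le\frac1k.$$

Here we used that, given the errors, $F_B$ is the mean of a sample drawn without replacement. Since $Q\le R$, we obtain $\mathbb E(Q-F)_+\le\mathbb E|R-F|\le1/\sqrt k$. ∎

### E. Proofs of Corollaries 1 and 2

For Corollary 1, Theorem 2 gives $\mathcal R_\varphi(\mathcal M)\ge\mathbb E\varphi(Q)-C/\sqrt k$ for every $\varepsilon$-DP mechanism $\mathcal M$. Under $\mathcal M_\mu$, we have $\mathbb E|F-Q|\le1/(2\sqrt k)$, which gives the other direction. For concave $\varphi$, condition (2) implies $\int\varphi\,d\mu\ge\int\varphi\,d\nu$, by the first step in the proof of Lemma 3. For convex $\varphi$, Jensen's inequality gives $\int\varphi\,d\mu\ge\varphi(\beta)$. ∎

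For Corollary 2, the running average of $p$ is continuous, equals $p_t$ on $(0,\nu_t]$, and is strictly increasing afterwards. So $s(\cdot)$ is continuous except at $p_t$, and it vanishes below $p_t$.

Let $Q$ have its law in $\mathcal C$, and put $z=\Pr[Q\le\tau]$. Using (2) at the point $p(z)$, we get

$$z\,(p(z)-\tau)\le\mathbb E\,(p(z)-Q)_+\le\int_0^z\big(p(z)-p(\omega)\big)\,d\omega.$$

Hence $z\le s(\tau)$. This holds for every $\tau$. By Theorem 2 and Markov's inequality, for each $\eta>0$ every $\varepsilon$-DP mechanism has an admissible input with

$$\Pr[F\le\tau]\le s(\tau+\eta)+\frac1{\eta\sqrt k}.$$

Letting $k\to\infty$ and then $\eta\to0$ proves the upper bound.

For the lower bound, we may assume $\tau>p_t$. Take $\tau'\in(p_t,\tau)$, and let $\mu$ be the law of the conditional mean of $p(\omega)$ given whether $\omega\le s(\tau')$, for uniform $\omega$. By Jensen's inequality, $\mu\in\mathcal C$. It puts mass at least $s(\tau')$ on $[0,\tau']$. By the law of large numbers, $\liminf_k\Pr[F\le\tau]\ge s(\tau')$ under $\mathcal M_\mu$. Now let $\tau'\uparrow\tau$. ∎

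### F. Proof of Theorem 3

The first statement follows from Theorem 1.

**Part 1** (The lower bound): The case $m=1$ follows from Lemma 3, so let $2\le m\le k$. Run the mechanism on a uniform input from $\{u_+,u_-\}^k$, and let $N=kF$. Choose a uniform index $i$. Let $\xi$ indicate that answer $i$ is wrong, and let $J=N-\xi$ count the other errors.

As in the proof of Theorem 2, Lemma 3 applies to $R=\mathbb E[\xi\mid J]$. Take $\varphi(q)=1-(1-q)^m$, and let $L(q,z)=\varphi(q)+\varphi'(q)(z-q)$ be its tangent at $q$. By concavity,

$$\gamma_m\le\mathbb E\varphi(R)\le\mathbb E\,L(J/k,R)=\mathbb E\,L(J/k,\xi).$$

We have $L(q,1)=1+(m-1)(1-q)^m$ and $(1-q)L(q,0)+qL(q,1)=\varphi(q)$. Given $N=n$, the last expectation is therefore

$$\varphi(F)+(m-1)F\Big[\big(1-F+\tfrac1k\big)^m-(1-F)^m\Big]\le\varphi(F)+\frac{m-1}k\cdot mF\Big(1-\frac{n-1}k\Big)^{m-1},\tag{9}$$

by the mean value theorem.

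Let $\chi(n)$ be the probability that a uniform set of $m$ indices meets a fixed set of $n$ indices. Comparison with sampling with replacement gives $\varphi(F)\le\chi(n)$. We claim that also

$$mF\Big(1-\frac{n-1}k\Big)^{m-1}\le\chi(n).$$

Equality holds for $n\le1$. For $n\ge2$, condition on the first sampled index being in the fixed set, and let $K$ count the other sampled indices in that set. Then $\chi(n)=mF\,\mathbb E[1/(1+K)]$ and $\mathbb EK=(m-1)(n-1)/(k-1)$. Jensen's and Bernoulli's inequalities give

$$\frac{\chi(n)}{mF}\ge\frac1{1+(m-1)\frac{n-1}{k-1}}\ge\Big(1+\frac{n-1}{k-n+1}\Big)^{-(m-1)}=\Big(1-\frac{n-1}k\Big)^{m-1}.$$

Substituting into (9) yields $\gamma_m\le\big(1+\frac{m-1}k\big)\mathbb E\chi(N)$. The quantity $\mathbb E\chi(N)$ is the probability of an error averaged over inputs and sets of size $m$. Some input and some set attain at least this average.

**Part 2** (The size of $\gamma_m$): Let $m\ge2$, and let $j>0$ be a level. Bound $1-(1-p_\ell)^m$ by $1$ for $\ell<j$ and by $mp_\ell$ for $\ell\ge j$. By (1),

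$$\gamma_m\le\frac{a^{t-j+1}+(m-1)a^{t+j}}{1+a}=\sqrt{m-1}\;a^t\,\frac{\cosh(\varepsilon(j-j^*))}{\cosh(\varepsilon/2)},\qquad j^*=\frac12+\frac{\log(m-1)}{2\varepsilon}.$$

If $j^*\le t+1/2$, some positive level is within $1/2$ of $j^*$, which gives $\gamma_m\le\sqrt{m-1}\,a^t$. Otherwise $\sqrt{m-1}\,a^t>1$, and the bound is trivial. Finally, the formulas for $\beta$ give $a^t\le2\cosh(\varepsilon/2)\beta$. ∎

## IV. On the Restriction to Admissible Inputs

The mechanisms $\mathcal M_\mu$ preserve the worst-case error of each answer over admissible inputs. They need not match the balanced mechanism of [2] dataset by dataset. A group near the boundary can make the other answers noisier, and a group deep inside $A_+$ still has error $\beta$. Some departure from the balanced mechanism is unavoidable.

**Proposition 2.** *Let $r(u)$ be the distance from $u$ to the nearest dataset that has a neighbor with a different true value. Suppose that $\mathcal M$ is $\varepsilon$-DP and that, at every $\mathbf u\in V^k$, each answer $i$ is wrong with probability $e^{-\varepsilon r(u_i)}/(1+e^\varepsilon)$. Then the answers are independent at every input.*

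*Proof.* We use induction on $k$, the case $k=1$ being trivial. Fixing one coordinate and applying the induction hypothesis shows that any $k-1$ answers are independent. Hence

$$\Pr[\mathcal M(\mathbf u)=\mathbf y]=\Pi(\mathbf y\mid\mathbf u)+c(\mathbf u)\,y_1\cdots y_k,$$

where $\Pi$ is the product of the marginals and $c$ is some function.

Suppose that, along an edge in the first coordinate, the probability of a value $y_1$ changes by a factor $e^{\pm\varepsilon}$. Privacy forces the probability of every output beginning with $y_1$ to change by that same factor. So does $\Pi$ at these outputs, and therefore so does $c$.

On an edge across the boundary, this applies to both values of $y_1$, with reciprocal factors. Thus $c=0$ at both ends of the edge. Along a shortest path to the boundary, it applies at every step to the wrong answer. Hence $c=0$ everywhere. ∎

## V. Extending to Other Suitable Pairs

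The binary results of [2] hold for every suitable pair, including $(\varepsilon,\delta)$-DP. Our construction does not directly carry over. Lemma 2 uses that one step multiplies the density $f$ by exactly $e^\varepsilon$ or $e^{-\varepsilon}$, and that privacy can be checked one output at a time. We do not know whether the analogue of Theorem 1 holds for approximate or Gaussian DP. For pure DP, we also leave open the exact optimal risk at finite $k$, and the case of groups with different gaps $d$.
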